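\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\renewcommand{\baselinestretch}{1.2}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathbb{B}_+}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of the $Q$-linear convergence of the power-like method for nonnegative symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral radius of an irreducible nonnegative symmetric tensor and its positive eigenvector can be computed by the power-like method of Bai, Li, Wu and Xu. Those authors proved that, from any positive starting point, the eigenvalue estimates increase and both the eigenvalue and the eigenvector estimates converge $Q$-linearly. We give a short and elementary proof of this theorem. One application of the Cauchy--Schwarz inequality, combined with the arithmetic--geometric mean inequality, shows that every step reduces a chi-square divergence to the eigenvector by a fixed factor. The same estimate gives the monotonicity and the $Q$-linear convergence of the eigenvalue estimates. The proof uses no optimality conditions, Hessians or subsequences. The contraction factor is explicit and independent of the starting point.
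\end{abstract}

{\bf Keywords.} \ Nonnegative symmetric tensor, Spectral radius, Power-like method, Chi-square divergence, $Q$-linear convergence.

{\bf Mathematics Subject Classification (2020).} \ 15A18, 15A69, 65F15

\section{Introduction}

Fix integers $m,n\ge2$ and put $[n]:=\{1,\ldots,n\}$. A real tensor $\A=(a_{i_1\ldots i_m})$ of order $m$ and dimension $n$ is symmetric if permuting the indices leaves every entry unchanged. We write $\mathbb{S}^{[m,n]}$ for the set of such tensors. For $x\in\R^n$, the matrix $\A x^{m-2}$, the vector $\A x^{m-1}$ and the number $\A x^m$ are given by
$$
(\A x^{m-2})_{ij}:=\sum_{i_3,\ldots,i_m=1}^n a_{iji_3\ldots i_m}x_{i_3}\cdots x_{i_m},
$$
$$
\A x^{m-1}:=(\A x^{m-2})\,x\quad\mbox{and}\quad \A x^m:=x^T(\A x^{m-1}).
$$
Entrywise products and powers of vectors are denoted by $x\circ y$ and $x^{[t]}$. We let $\R^n_{++}$ be the set of positive vectors, and
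$$
\B:=\Big\{x\in\R^n_{++}\;\Big|\;\sum_{i=1}^n x_i^m=1\Big\}.
$$

\begin{definition}{\rm(\cite{Lim05,Qi05})}
If $\lambda\in\R$ and $0\ne x\in\R^n$ satisfy $\A x^{m-1}=\lambda x^{[m-1]}$, then $\lambda$ is an $H$-eigenvalue of $\A$ with $H$-eigenvector $x$. The spectral radius $\rho(\A)$ is the largest absolute value of an $H$-eigenvalue.
\end{definition}

\begin{definition}{\rm(\cite{CPZ08,FGH13})}
Let $\A\in\mathbb{S}^{[m,n]}$ be nonnegative, that is, without negative entries. The graph of $\A$ has vertex set $[n]$, and it joins $i\ne j$ when some entry $a_{iji_3\ldots i_m}$ is positive. The tensor $\A$ is
\begin{description}
\item[(i)] irreducible, if for every nonempty $\mathbb{I}\subsetneq[n]$ there is a positive entry $a_{ii_2\ldots i_m}$ with $i\in\mathbb{I}$ and $i_2,\ldots,i_m\notin\mathbb{I}$;
\item[(ii)] weakly irreducible, if its graph is connected.
\end{description}
\end{definition}

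Condition (i) provides an edge leaving every nonempty proper subset of $[n]$, so it implies (ii). The pair to be computed is supplied by the Perron--Frobenius theorem, which is due to Chang et al.\ \cite{CPZ08} under (i) and to Friedland et al.\ \cite{FGH13} under (ii).

\begin{theorem}\label{PF}{\rm(\cite[Theorem 4.1 and Corollary 4.3]{FGH13})}
A weakly irreducible nonnegative tensor $\A\in\mathbb{S}^{[m,n]}$ has exactly one $H$-eigenvector $\bar x$ in $\B$. Its eigenvalue is $\bar\lambda=\rho(\A)>0$.
\end{theorem}

First-order methods for finding $(\bar x,\bar\lambda)$ have been studied extensively. Ng et al.\ \cite{NQZ09} introduced a power method, whose $R$-linear convergence for weakly primitive tensors was established in \cite{FGH13,HHQ11}. Gautier et al.\ \cite{GTH18} handled weakly irreducible tensors by a multiplicative shift, and Lins \cite{Lins22} obtained $R$-linear rates for a wider class of order-preserving homogeneous maps. Bai et al.\ \cite{BLWX23} used DC programming to derive the power-like method
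\begin{equation}\label{iter}
x_{k+1}=\Big(\frac{x_k\circ\A x_k^{m-1}}{\A x_k^m}\Big)^{[1/m]},\qquad \lambda_k=\A x_k^m,\qquad x_0\in\B .
\end{equation}
Their main result \cite[Theorems 3.2, 3.3 and 4.1]{BLWX23} is that, for an irreducible nonnegative symmetric tensor, $\lambda_k$ increases to $\bar\lambda$, $x_k$ tends to $\bar x$, and both sequences converge $Q$-linearly.

The proof in \cite{BLWX23} is the only proof of the whole result that we know. It passes to logarithmic variables, shows that the iterates stay away from the boundary, and identifies their accumulation points as KKT points. It then verifies a second-order sufficient condition, linearizes the iteration to treat $\{x_k\}$, and combines Taylor expansions of a Lagrangian with an error bound to treat $\{\lambda_k\}$. Part of this can be replaced by a citation. Indeed, \eqref{iter} is the power method for the weakly primitive map $x\mapsto x\circ\A x^{m-1}$, so $\{x_k\}$ converges $R$-linearly by \cite[Corollaries 5.1 and 5.2]{FGH13}. However, that route rests on Nussbaum's convergence theorem for order-preserving maps, and it gives neither the monotonicity nor the $Q$-linear convergence of $\{\lambda_k\}$.

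In this paper, we prove the whole result by following the chi-square divergence $E_k$ between the probability vectors $\bar x^{[m]}$ and $x_k^{[m]}$. Two elementary estimates give
$$
1+E_{k+1}\;\le\;\frac{\lambda_k}{\bar\lambda}\,(1+E_k)\;\le\;1+(1-c)E_k,\quad\forall k\ge0,
$$
where $c\in(0,1)$ depends only on $\A$. This one line keeps the iterates away from the boundary, identifies their limit and gives the rate. Both $Q$-linear estimates then follow in a few lines. The only results quoted in the proofs are Theorem \ref{PF} and, for one auxiliary assertion, the Perron--Frobenius theorem for matrices. We assume only weak irreducibility, since this costs nothing. We claim no novelty for that weakening, which we recall also appears in a later journal version of \cite{BLWX23}; all our references are to the arXiv version.

Several ingredients are borrowed. In the variable $x^{[m]}$, the iteration \eqref{iter} is a multiplicative update of the kind studied by Baum and Eagon \cite{BE67} and Cover \cite{Cover84}. It is customary to analyze such updates with the Kullback--Leibler divergence; see \cite{Cover84,Zhao21}, and see \cite{CL26} for a recent mirror-descent framework. The first inequality displayed above is a chi-square analogue of the Friedland--Karlin inequality \cite{FK75,FG18}, and our Cauchy--Schwarz step is the usual proof that the chi-square divergence does not increase on passing to marginals. The remainder term we use in the arithmetic--geometric mean (AM--GM) inequality appears in Tung \cite{Tung75}. The path argument is standard in spectral gap estimates (see e.g., \cite{DS91}). Our contribution is the estimate in Proposition \ref{prop:key} and the short proof built on it.

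The paper is arranged as follows. Section \ref{formu} bounds $\A x^m$ on $\B$. Section \ref{method} proves the contraction and the monotone convergence of the method. Section \ref{Qconv} deduces the $Q$-linear rates, and Section \ref{conc} concludes.

\section{The variational problem and its properties}\label{formu}

In this section, we show that $\bar x$ maximizes $\phi(x):=\A x^m$ over $\B$, with a quantitative loss at every other point. From now on, $\A\in\mathbb{S}^{[m,n]}$ is nonnegative and weakly irreducible, and $(\bar x,\bar\lambda)$ is the pair in Theorem \ref{PF}. Note that $\phi(\bar x)=\bar\lambda$.

\begin{proposition}\label{prop:amgm}
For all $y,u\in\R^n_{++}$,
\begin{equation}\label{amgm}
\phi(y\circ u)\le\sum_{i=1}^n y_i(\A y^{m-1})_i\,u_i^m
-\frac1m\sum_{i,j=1}^n y_iy_j(\A y^{m-2})_{ij}\big(u_i^{m/2}-u_j^{m/2}\big)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $t_1,\ldots,t_m>0$. The AM--GM inequality for the $m$ numbers $(t_1t_2)^{m/2}$, $(t_1t_2)^{m/2}$, $t_3^m,\ldots,t_m^m$ reads
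$$
t_1\cdots t_m\le\frac1m\sum_{l=1}^m t_l^m-\frac1m\big(t_1^{m/2}-t_2^{m/2}\big)^2 .
$$
Take $t_l=u_{i_l}$, multiply by $a_{i_1\ldots i_m}y_{i_1}\cdots y_{i_m}$, and sum over all indices. By the symmetry of $\A$, each of the $m$ terms $t_l^m$ contributes $\sum_i y_i(\A y^{m-1})_iu_i^m$. This gives \eqref{amgm}.
\end{proof}

For $x,y\in\B$, the chi-square divergence between $y^{[m]}$ and $x^{[m]}$ is
\begin{equation}\label{def:D}
D(y,x):=\sum_{i=1}^n\frac{(y_i^m-x_i^m)^2}{x_i^m}=\sum_{i=1}^n\frac{y_i^{2m}}{x_i^m}-1 .
\end{equation}
It is nonnegative and vanishes only for $x=y$. Define also
\begin{equation}\label{def:c}
w_{ij}:=\frac{\bar x_i\bar x_j(\A\bar x^{m-2})_{ij}}{\bar\lambda},\qquad
\mu:=\min\{w_{ij}\mid w_{ij}>0\},\qquad c:=\frac{\mu}{2mn}.
\end{equation}
The weights $w_{ij}=w_{ji}\ge0$ are positive on the edges of the graph of $\A$, and $\sum_jw_{ij}=\bar x_i^m$. In particular, $0<c<1$.

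\begin{theorem}\label{th:growth}
Let $x\in\B$ and $E=D(\bar x,x)$. Then
\begin{equation}\label{growth}
1-\frac{\phi(x)}{\bar\lambda}\ge\frac{cE}{1+E}.
\end{equation}
\end{theorem}

\begin{proof}
Put $s_i=(x_i/\bar x_i)^{m/2}$ and $\omega=\max_is_i-\min_is_i$. Join a vertex where $s$ is largest to a vertex where $s$ is smallest by a shortest path in the graph of $\A$. This path has fewer than $n$ edges, so by the Cauchy--Schwarz inequality the squared increments of $s$ along it add up to at least $\omega^2/n$. Apply \eqref{amgm} with $y=\bar x$ and $u_i=x_i/\bar x_i$. Since each edge occurs twice in the double sum, we obtain
\begin{equation}\label{path}
1-\frac{\phi(x)}{\bar\lambda}\ge\frac1m\sum_{i,j=1}^n w_{ij}(s_i-s_j)^2\ge\frac{2\mu\,\omega^2}{mn}=4c\,\omega^2 .
\end{equation}
On the other hand, $\sum_i\bar x_i^ms_i^2=1=\sum_i\bar x_i^m$ forces $\min_is_i\le1\le\max_is_i$. Hence $|s_i-1|\le\omega$ for all $i$. As $\sum_i\bar x_i^ms_i^{-2}=1+E$, it follows that
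$$
E=\sum_{i=1}^n\bar x_i^m(s_i-1)^2(1+s_i^{-1})^2
\le2\omega^2\sum_{i=1}^n\bar x_i^m(1+s_i^{-2})\le4\omega^2(1+E).
$$
Together with \eqref{path}, this proves \eqref{growth}.
\end{proof}

\section{The power-like method and its global convergence}\label{method}

In this section, we prove that each step of the method contracts $D(\bar x,\cdot)$. Every vertex of the graph of $\A$ lies on an edge, so $\A x^{m-1}$ is positive whenever $x$ is. Therefore the formula
\begin{equation}\label{def:plus}
(x_i^+)^m:=\frac{x_i(\A x^{m-1})_i}{\phi(x)},\quad\forall i\in[n],
\end{equation}
defines a map $x\mapsto x^+$ of $\B$ into itself. Its fixed points are the $H$-eigenvectors in $\B$, so $\bar x$ is the only one. In this notation the method takes the form of Algorithm \ref{alg1}. If it stops, we continue both sequences as constants, so that $x_{k+1}=x_k^+$ for all $k\ge0$.

\begin{algorithm}[!htbp]
\caption{(Power-like method of Bai et al.\ \cite{BLWX23})}\label{alg1}
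\begin{algorithmic}[1]
\STATE Choose $x_0\in\B$. Set $\lambda_0:=\phi(x_0)$ and $k:=0$.
\WHILE{$x_k^+\ne x_k$}
\STATE Set $x_{k+1}:=x_k^+$, $\lambda_{k+1}:=\phi(x_{k+1})$ and $k:=k+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The convergence proof rests on the following comparison of the steps taken from two points.

\begin{proposition}\label{prop:key}
For all $x,y\in\B$,
\begin{equation}\label{key}
\phi(y)\big(1+D(y^+,x^+)\big)\le\phi(x)\sum_{i=1}^n\Big(\frac{y_i^+y_i}{x_i}\Big)^m .
\end{equation}
\end{proposition}

\begin{proof}
Let $u_i=y_i/x_i$ and $v=y\circ u$, so that $y_i^2=x_iv_i$. Since $\A$ is nonnegative, the Cauchy--Schwarz inequality gives
$$
\big(y_i(\A y^{m-1})_i\big)^2\le x_i(\A x^{m-1})_i\cdot v_i(\A v^{m-1})_i .
$$
Divide by $x_i(\A x^{m-1})_i$ and sum over $i$. By \eqref{def:plus} and \eqref{def:D}, this is the first inequality in
$$
\frac{\phi(y)^2}{\phi(x)}\big(1+D(y^+,x^+)\big)\le\phi(v)\le\phi(y)\sum_{i=1}^n(y_i^+u_i)^m .
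$$
The second is \eqref{amgm} with the double sum dropped. Multiplying by $\phi(x)/\phi(y)$ gives \eqref{key}.
\end{proof}

Write $E_k:=D(\bar x,x_k)$. The two choices $(y,x)=(\bar x,x_k)$ and $(y,x)=(x_k,x_{k+1})$ in \eqref{key} give, for every $k\ge0$,
\begin{align}
\bar\lambda\,(1+E_{k+1})&\le\lambda_k(1+E_k),\label{A}\\
\lambda_k\big(1+D(x_{k+1},x_{k+2})\big)&\le\lambda_{k+1}.\label{B}
\end{align}
The next theorem contains \cite[Theorems 3.2 and 3.3]{BLWX23}.

\begin{theorem}\label{th:conv}
For any $x_0\in\B$, the sequences of Algorithm \ref{alg1} have the following properties, with $c$ as in \eqref{def:c}.
\begin{description}
\item[(i)] For every $k\ge0$,
$$
E_{k+1}\le(1-c)E_k\quad\mbox{and}\quad0\le\bar\lambda-\lambda_k\le\bar\lambda E_k .
$$
\item[(ii)] The sequence $\{x_k\}$ converges to $\bar x$ and has a positive lower bound, and $\{\log x_k\}$ converges $R$-linearly to $\log\bar x$.
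\item[(iii)] The sequence $\{\lambda_k\}$ is positive and nondecreasing, and it converges to $\bar\lambda$. Moreover, $\lambda_{k+1}>\lambda_k$ unless $x_k=\bar x$.
\end{description}
\end{theorem}

\begin{proof}
(i) By \eqref{A} and \eqref{growth},
$$
1+E_{k+1}\le\frac{\lambda_k}{\bar\lambda}(1+E_k)\le1+E_k-cE_k .
$$
Also, \eqref{growth} gives $\lambda_k\le\bar\lambda$, and \eqref{A} gives $\bar\lambda-\lambda_k\le\lambda_kE_k\le\bar\lambda E_k$.

(ii) The entries of $x_k$ are at most $1$, so
$$
\big\|x_k^{[m]}-\bar x^{[m]}\big\|_2^2\le E_k\le(1-c)^kE_0 .
$$
All three assertions follow, because $\bar x$ and every $x_k$ are positive.

(iii) The sequence is positive because $x_k$ and $\A x_k^{m-1}$ are. It is nondecreasing by \eqref{B}, and its limit is $\bar\lambda$ by (i). If $\lambda_{k+1}=\lambda_k$, then \eqref{B} shows that $x_{k+1}$ is a fixed point. Thus $\lambda_k=\lambda_{k+1}=\bar\lambda$, and \eqref{growth} yields $E_k=0$.
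\end{proof}

\section{Q-linear convergence}\label{Qconv}

In this section, we translate Theorem \ref{th:conv} into the estimates stated in \cite{BLWX23}. These are expressed in the norm
$$
\|p\|_{\bar x}^2:=\sum_{i=1}^n\bar x_i^{m-2}p_i^2,\quad\forall p\in\R^n .
$$
Factoring $y_i^m-x_i^m$ in \eqref{def:D}, we have
$$
D(y,x)=\sum_{i=1}^n\frac{(y_i^{m-1}+y_i^{m-2}x_i+\cdots+x_i^{m-1})^2}{x_i^m}\,(y_i-x_i)^2 .
$$
The $i$-th coefficient tends to $m^2\bar x_i^{m-2}$ as $x,y\to\bar x$. Hence, for any fixed $\theta>1$,
\begin{equation}\label{equiv}
\theta^{-1}m^2\|y-x\|_{\bar x}^2\le D(y,x)\le\theta\,m^2\|y-x\|_{\bar x}^2
\end{equation}
for all $x,y\in\B$ close enough to $\bar x$.

The statement in \cite{BLWX23} also includes a bound for a matrix $\overline T$. In our notation, with $\bar z:=\bar x^{[m/2]}$, this matrix is
\begin{equation}\label{def:T}
\overline T=M-\bar z\bar z^T,\quad\mbox{where}\quad
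M:=\frac1mI+\frac{m-1}{m}\Big(\frac{w_{ij}}{\bar z_i\bar z_j}\Big)_{i,j\in[n]} .
\end{equation}
Our proof of the two rates does not need that bound. We include it so that the next theorem contains all of \cite[Theorem 4.1]{BLWX23}.

\begin{theorem}\label{th:Q}
For any $x_0\in\B$, the following assertions hold.
\begin{description}
\item[(i)] The matrix $\overline T$ has spectral radius $\sigma(\overline T)<1$.
\item[(ii)] There is a $\delta\in(0,1)$ such that $\|x_{k+1}-\bar x\|_{\bar x}\le\delta\|x_k-\bar x\|_{\bar x}$ for all large $k$.
\item[(iii)] There is a $\kappa\in(0,1)$ such that $0\le\bar\lambda-\lambda_{k+1}\le\kappa(\bar\lambda-\lambda_k)$ for all large $k$.
\end{description}
\end{theorem}

\begin{proof}
(i) If a nonnegative matrix is irreducible and has a positive diagonal, then the eigenvalue belonging to a positive eigenvector is simple and exceeds all other eigenvalues in modulus \cite[Chapter 8]{HJ13}. This applies to $M$, because the graph of $\A$ is connected. Moreover, $\sum_jw_{ij}=\bar z_i^2$ gives $M\bar z=\bar z$. Since $M$ is symmetric and $\|\bar z\|_2=1$, subtracting $\bar z\bar z^T$ replaces the eigenvalue $1$ by $0$ and keeps the others. Thus $\sigma(\overline T)<1$.

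(ii) Fix $\theta>1$ such that $\delta:=\theta\sqrt{1-c}<1$. As $x_k\to\bar x$, we may use \eqref{equiv} for all large $k$. With Theorem \ref{th:conv}(i), it gives
$$
m^2\|x_{k+1}-\bar x\|_{\bar x}^2\le\theta E_{k+1}\le\theta(1-c)E_k\le\delta^2m^2\|x_k-\bar x\|_{\bar x}^2 .
$$

(iii) Let $k$ be large. By (ii) and the triangle inequality,
$$
\|x_k-x_{k+1}\|_{\bar x}\ge(1-\delta)\|x_k-\bar x\|_{\bar x},
$$
so \eqref{equiv} gives $D(x_k,x_{k+1})\ge\theta^{-2}(1-\delta)^2E_k$. Now use \eqref{B} at the index $k-1$, together with $\lambda_{k-1}\ge\lambda_0$ and $\bar\lambda E_k\ge\bar\lambda-\lambda_k$. We get
$$
\lambda_k-\lambda_{k-1}\ge\lambda_0D(x_k,x_{k+1})\ge\eta\,(\bar\lambda-\lambda_k),
\quad\mbox{where}\quad\eta:=\frac{\lambda_0(1-\delta)^2}{\bar\lambda\,\theta^2}>0 .
$$
Equivalently, $(1+\eta)(\bar\lambda-\lambda_k)\le\bar\lambda-\lambda_{k-1}$. This is the assertion, with $\kappa=(1+\eta)^{-1}$.
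\end{proof}

\begin{remark}
The proof above allows any $\delta\in(\sqrt{1-c},1)$, and we have not optimized $c$. The linearization used in \cite{BLWX23} allows any $\delta\in(\sigma(\overline T),1)$. This value is not part of the statement there, but it is easily recovered. Logarithmic differentiation of \eqref{def:plus} at $\bar x$ gives
$$
\frac{\bar x_j}{\bar x_i}\,\frac{\partial x_i^+}{\partial x_j}
=\frac1mI_{ij}+\frac{m-1}{m}\,\frac{w_{ij}}{\bar x_i^m}-\bar x_j^m
=\frac{\bar z_j}{\bar z_i}\,\overline T_{ij}.
$$
The Jacobian is therefore $S^{-1}\overline TS$ with $S=\mathrm{diag}\big(\bar x^{[(m-2)/2]}\big)$. Since $\|p\|_{\bar x}=\|Sp\|_2$ and $\overline T$ is symmetric, we have
$\|x_{k+1}-\bar x\|_{\bar x}\le\big(\sigma(\overline T)+o(1)\big)\|x_k-\bar x\|_{\bar x}$.
\end{remark}

\section{Conclusions}\label{conc}

We have reproved the convergence theorem of Bai, Li, Wu and Xu for the power-like method from the AM--GM bound \eqref{amgm} and the two-point estimate \eqref{key}. Comparing an iterate with the eigenvector gives a contraction of the chi-square divergence, and comparing it with the next iterate gives the increase of the eigenvalue estimates. Both $Q$-linear rates follow from these two facts. The argument also yields the bound $\bar\lambda-\lambda_k\le\bar\lambda(1-c)^kE_0$, which holds from the first iteration with $c$ independent of the starting point. The line search variant of \cite[Section 5]{BLWX23} is a different algorithm and has not been considered here.

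\end{document}
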